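# The Hamming Distance Spectrum of Overlapped Arithmetic Codes near the Block Length, and the Normality of $\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang's *Fast Approximation* expresses the Hamming distance spectrum $\psi(d;n)$ of an overlapped arithmetic code, for $d$ close to the block length $n$, through the central value of the coset cardinality spectrum. It carries an extra factor $2$ at $d=n$ and none at $d<n$. We ask how this factor actually disappears. For uniform binary sources, rational rates $r\le1/2$, and $d=n-k$ with $k=o(n)$, we find the asymptotic value of $\psi(d;n)$. The true factor is a series in the $k$-th powers of the Weyl sums of the progression $(2^r-1)2^{jr}$. At rate $1/2$, it follows that the Fast Approximation is asymptotically exact at $d=n-2$ if and only if $\sqrt2$ is normal in base $2$. At all the above rates, and with no hypothesis on digits, it is asymptotically exact for $k=0$ and for $n/(\log n)^a\le k=o(n)$, where $a<3/2$. Moving the rounding threshold of the encoder by $1/4$ removes the factor for all $k=o(n)$. For rates not of the form $1/q$, the proofs use a recent preprint of Cheng, Fang, Ma and Zhang on Bernoulli convolutions.

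## I. Introduction

Let $X^n$ be a block of independent fair bits, and let the decoder see its image $Y^n$ under a memoryless channel. By the theorem of Slepian and Wolf [1], any rate above $H(X|Y)$ suffices to describe $X^n$. The encoder splits $\{0,1\}^n$ into cosets and sends the index of the coset containing $X^n$. Overlapped arithmetic codes [2] obtain such a partition from an arithmetic encoder whose two subintervals overlap.

### A. The Two Spectra and Their Bridge

Two statistics of this partition have been studied. The *Coset Cardinality Spectrum* (CCS) $f(u)$ records the sizes of the cosets [3]. The *Hamming Distance Spectrum* (HDS) $\psi(d;n)$ is the mean number of words at distance $d$ from a source block inside its own coset [4]. Fang [5] connected them by the *Fast Approximation* (see also [6, Sect. 4.6]): at rate $r$ and for $d\approx n$,

$$\psi(d;n)\approx\binom nd2^{\alpha-nr-1}f(1/2),\qquad\alpha=\mathbf 1_{(d=n)}.\tag{1}$$

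Up to scaling, $f$ is the density of a Bernoulli convolution [7]. Such densities have recently been obtained for large classes of algebraic parameters [8], [9]. Those results describe the encoder output after division by $2^{nr}$. The HDS depends on its behavior at unit scale, and on its position relative to the integers.

### B. Motivations of This Paper

The exponent $\alpha$ in (1) jumps between $d=n$ and $d=n-1$. The reason given in [5, Sect. VI] concerns pairs of words whose real-valued encodings differ by less than $1$. If $d=n$, such a pair always shares a coset. If $d<n$, it is taken to share a coset half of the time. The second assertion rests on an equidistribution statement for $n-d\to\infty$, but it is also applied when $n-d$ is bounded. This suggests a question that does not seem to have been raised:

*How does the factor $2$ disappear as $d$ moves away from $n$?*

### C. Contributions of This Paper

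We answer this question for rational $r\le1/2$ and $k=n-d=o(n)$.

- The factor $2^\alpha$ in (1) should be replaced by
$$1+\frac8{\pi^2}\sum_{h=1,3,5,\dots}\frac1{h^2}\Big(\frac1n\sum_{j=0}^{n-1}\cos\big(\pi h(2^r-1)2^{jr}\big)\Big)^k.$$
With this change, (1) becomes an asymptotic equality (Theorem IV.1).
- At $r=1/q$, the original formula (1) is asymptotically exact at $d=n-2$ if and only if $q$ explicit algebraic numbers are normal in base $2$ (Theorem V.1). At $r=1/2$, the rate at which (1) is tested in [5], the condition is that $\sqrt2$ be normal.
- With no hypothesis on digits, (1) always has the right order of magnitude. It is asymptotically exact for $k=0$ and for $k\ge n/(\log n)^a$, where $a<3/2$. At $r=1/2$, the range over which the factor $2$ persists is set by the number of digit changes of $\sqrt2$ (Theorem V.2).
- If the encoder's rounding threshold is shifted by $1/4$, the factor tends to $1$ for all $k=o(n)$ (Theorem V.3).

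Irrational algebraic numbers are expected to be normal, so (1) is probably correct. A proof of it as an asymptotic equality would, however, establish the normality of $\sqrt2$, and even simple normality is open [10].

Sect. II fixes the notation and states the quoted theorems. Sect. III introduces an integrability condition, which the Appendix verifies by an elementary argument for $r=1/q$. Only the other rates depend on the preprint [9]. Sect. IV proves the asymptotic formula, Sect. V draws its arithmetic consequences, and Sect. VI concludes.

## II. Overview on the Two Spectra and on Normal Numbers

Throughout, $r=p/q\in(0,1/2]$ is a fixed fraction in lowest terms. As in [5], $nr$ is an integer, so $n\to\infty$ through multiples of $q$. We write $[a:b)$ for the set of integers $i$ with $a\le i<b$, and $\|x\|$ for the distance from $x$ to $\mathbb Z$. Let

$$\beta\triangleq2^r,\qquad w_j\triangleq(\beta-1)\beta^j.$$

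Then $\sum_{j=0}^{n-1}w_j=2^{nr}-1$ and $w_{j+q}=2^pw_j$. Since $\beta$ has degree $q\ge2$, the numbers $w_0,\dots,w_{q-1}$ are algebraic and irrational.

**Definition II.1 (Code, HDS and CCS [5]).** For $x^n\in\{0,1\}^n$, let $\ell(x^n)\triangleq\sum_{j=0}^{n-1}x_{j+1}w_j$. The coset index of $x^n$ is $m(x^n)\triangleq\lceil\ell(x^n)\rceil$. The HDS is

$$\psi(d;n)\triangleq2^{-n}\big|\{(x^n,y^n):m(x^n)=m(y^n),\ |x^n\oplus y^n|=d\}\big|.$$

The asymptotic CCS $f$ is the density of $U\triangleq(\beta-1)\sum_{i\ge1}X_i\beta^{-i}$, where the $X_i$ are independent fair bits.

Corollary III.1 shows that $f$ is continuous and $f(1/2)>0$, so the next definition makes sense.

**Definition II.2 (Bridge Factor).** The bridge factor is

$$\rho(k;n)\triangleq\frac{\psi(n-k;n)}{\binom nk2^{-nr-1}f(1/2)}.$$

Formula (1) is *asymptotically exact* at $k=0$ if $\rho(0;n)\to2$, and along a sequence $k=k(n)\ge1$ if $\rho(k;n)\to1$.

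**Definition II.3 (Normality, Entropy and Digit Changes).** An irrational number is *normal* in base $b$ if, for every $L$, each block of $L$ digits has frequency $b^{-L}$ in its expansion. The expansion has *positive entropy* if the number of distinct blocks of length $L$ grows exponentially in $L$. If $d_1,d_2,\dots$ are the digits of the fractional part of $x$, we put
$$D_b(x;M)\triangleq|\{1\le i\le M:d_i\ne d_{i+1}\}|.$$

A number $x$ is normal in base $2$ if and only if $(2^{pi}x)_{i\ge0}$ is uniformly distributed modulo $1$ [11, Ch. 4]. We also use the following results.

**Theorem II.1 (Square-Integrable Densities; a case of [9, Theorem B]).** Let $\gamma\in(1,2)$ be algebraic, not a Salem number, and not a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$. Let $Z_j$ be independent bits with $\Pr(Z_j=1)=v\in(0,1)$. Then $\sum_{j\ge0}Z_j\gamma^{-j}$ has a density in $L^2$ if and only if $v^2+(1-v)^2<1/\gamma$.

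**Theorem II.2 (Sampling without Replacement [12]).** There is an absolute constant $C_0$ with the following property. If $|z_j|\le1$ for $j\in[0:n)$ and $A$ is a uniformly random $k$-subset of $[0:n)$, then

$$\Big|\mathbb E\prod_{j\in A}z_j-\Big(\frac1n\sum_{j=0}^{n-1}z_j\Big)^k\Big|\le C_0\frac kn.$$

**Theorem II.3 (Digit Changes of Algebraic Numbers [13]).** For every real irrational algebraic $x$ and every integer $b\ge2$, there is $c>0$ such that $D_b(x;M)\ge c(\log M)^{3/2}(\log\log M)^{-1/2}$ for all large $M$.

## III. Envelope Condition

For two words at distance $n-k$, the difference of their encodings is a signed sum of the $w_j$ with $k$ terms missing. We need a bound on its characteristic function that tolerates the missing factors.

**Definition III.1 (Envelope).** For $0<\kappa<1$, let

$$\Phi(t)\triangleq\kappa+(1-\kappa)|\cos\pi t|,\qquad F(t)\triangleq\prod_{i\ge1}\Phi(t\beta^{-i}).$$

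The rate $r$ satisfies the *envelope condition* if $F\in L^1(\mathbb R)$ for some $\kappa\in(0,1)$.

Since $\kappa\le\Phi\le1$ and $\Phi(t)=1-O(t^2)$, the function $F$ is even, continuous, strictly positive and at most $1$. Moreover,

$$\prod_{j=0}^{n-1}\Phi(t\beta^j)=\frac{F(t\beta^n)}{F(t)}.\tag{2}$$

**Theorem III.1 (Integrability of the Envelope).** Every rational $r\in(0,1/2]$ satisfies the envelope condition.

*Proof.* For $r=1/q$, and in particular for $r=1/2$, see the Appendix.

Let $r<1/2$. We use the classical splitting into even and odd powers [7]. The number $\gamma=\beta^2\in(1,2)$ is not an algebraic unit, because $\gamma^q=4^p$. Salem numbers are units, and so are nonzero roots of nonzero $\{0,\pm1\}$-polynomials. Hence Theorem II.1 applies.

Choose $v\ne1/2$ with $v^2+(1-v)^2<1/\gamma$, and put $\kappa=(1-2v)^2$. By Plancherel's theorem,
$$\chi(t)\triangleq\prod_{j\ge0}\big|1-v+ve^{2\pi\mathrm it\gamma^{-j}}\big|$$
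is in $L^2$. By convexity,
$$\Phi(t)^2\le\kappa+(1-\kappa)\cos^2\pi t=|1-v+ve^{2\pi\mathrm it}|^2.$$
Thus $F(t)\le\chi(t/\beta)\chi(t/\beta^2)$, which is integrable by the Cauchy–Schwarz inequality. ∎

**Corollary III.1 (Central Value of CCS).** Let $\varphi(t)\triangleq\prod_{i\ge1}\cos(\pi t(\beta-1)\beta^{-i})$. Then $U$ has a continuous density $f$, and

$$f(1/2)=\int_{\mathbb R}\varphi(t)\,dt>0.\tag{3}$$

*Proof.* Put $W=2U-1$. Then $\varphi(t)=\mathbb Ee^{\pi\mathrm itW}$ and $|\varphi(t)|\le F((\beta-1)t)$. Fourier inversion gives the continuity and the identity. It remains to prove positivity.

If $r=1/q$, grouping the terms by $i\bmod q$ writes $W$ as a sum of $q$ independent centered uniform variables. Its density is therefore positive at $0$.

Otherwise $r<1/2$, and $W$ is a multiple of $\beta V+V'$, where $V$ and $V'$ are independent copies of $\sum_{j\ge0}\pm\beta^{-2j}$. By Theorem II.1 with $v=1/2$, $V$ has an even density $f_V\in L^2$. An absolutely continuous Bernoulli convolution is equivalent to Lebesgue measure on its supporting interval [14]. Hence $\int f_V(x)f_V(\beta x)\,dx>0$, and $f(1/2)$ is a positive multiple of this integral. ∎

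## IV. Asymptotic HDS for $d=n-o(n)$

Let $A$ be a uniformly random $k$-subset of $[0:n)$. Let $\varepsilon_0,\dots,\varepsilon_{n-1}$ be independent fair signs, independent of $A$. Define

$$S\triangleq\sum_{j\in A}\varepsilon_jw_j,\qquad T\triangleq\sum_{j\in[0:n)\setminus A}\varepsilon_jw_j.$$

Up to sign, $T$ is the *shift function* of [5]. Given $A$, the variables $S$ and $T$ are independent.

### A. Midpoint of a Codeword Pair

**Definition IV.1 (Triangle Wave).** Let $\Lambda(s)\in[0,1]$ be the distance from $s$ to the nearest odd integer. Its Fourier series is

$$\Lambda(s)=\frac12+\frac4{\pi^2}\sum_{h\text{ odd}}\frac{\cos\pi hs}{h^2}.\tag{4}$$

Here and below, odd $h$ are taken to be positive.

**Lemma IV.1 (Coexistence in Terms of the Midpoint).** For $0\le k\le n$,

$$\Pr\{|T|<\Lambda(S)\}\le\psi(n-k;n)\Big/\binom nk\le\Pr\{|T|\le\Lambda(S)\}.$$

*Proof.* Let $X_{j+1}=(1+\varepsilon_j)/2$. Let $\tilde X_{j+1}=X_{j+1}$ for $j\in A$, and $\tilde X_{j+1}=1-X_{j+1}$ otherwise. The middle expression equals $\Pr\{m(X^n)=m(\tilde X^n)\}$. We have

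$$2\ell(X^n)=2^{nr}-1+S+T,\qquad2\ell(\tilde X^n)=2^{nr}-1+S-T.$$

Since $2^{nr}$ is even, the distance from $2^{nr}-1+S$ to $2\mathbb Z$ is $\Lambda(S)$. If $|T|<\Lambda(S)$, the closed interval between $\ell(X^n)$ and $\ell(\tilde X^n)$ contains no integer, so the two ceilings agree. If $|T|>\Lambda(S)$, its interior contains an integer, so they differ. ∎

For $k=0$ we have $\Lambda(S)=1$, and this is the computation of [5, Sect. VI-B].

### B. Local Distribution of the Shift Function

The next lemma uses test functions of bounded bandwidth, as in Stone's local limit theorem [15].

**Lemma IV.2 (Local Limit of the Shift Function).** If $k=o(n)$, then

$$\mathbb E\sup_{0\le y\le1}\big|2^{nr}\Pr\{|T|\le y\mid A\}-yf(1/2)\big|\to0.$$

The same holds with $|T|<y$ in place of $|T|\le y$.

*Proof.* Let $g(x)=\int\hat g(t)e^{\pi\mathrm itx}dt$ be integrable, with $\hat g$ continuous and supported in $[-R,R]$. Then $\hat g(0)=\frac12\int g$, and

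$$2^{nr}\mathbb E[g(T)\mid A]=\int\hat g(t\beta^{-n})\varphi_A(t)\,dt,\qquad\varphi_A(t)\triangleq\prod_{j\in[0:n)\setminus A}\cos(\pi tw_j\beta^{-n}).$$

The product $\varphi(t)$ consists of the same factors together with those for $j\in A$ and for $j<0$. Since $1-\cos x\le|x|$ and $\sum_{j<0}w_j=1$, for each fixed $t$ we have

$$\mathbb E|\varphi_A(t)-\varphi(t)|\le\pi|t|\,(k/n+\beta^{-n})\to0.\tag{5}$$

To find a dominating function, write $E_k(t)=\mathbb E|\varphi_A(t)|$. Enlarging $A$ removes factors of modulus at most $1$, so $E_k(t)$ is nondecreasing in $k$. Let $\xi$ be binomial with parameters $n$ and $\kappa$, where $\kappa$ comes from Theorem III.1. A uniform $\xi$-subset contains each index independently with probability $\kappa$, and $\Pr\{\xi\ge k\}\ge1/2$ for large $n$. By (2), for $|t|\le R\beta^n$,

$$E_k(t)\le2\,\mathbb E\,E_\xi(t)=2\prod_{j=0}^{n-1}\Phi(tw_j\beta^{-n})\le\frac{2F((\beta-1)t)}{\min_{|u|\le R}F(u)}.\tag{6}$$

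The last expression is integrable and does not depend on $n$. By (5), (6) and dominated convergence,
$$\int\mathbb E\big|\hat g(t\beta^{-n})\varphi_A(t)-\hat g(0)\varphi(t)\big|\,dt\to0.$$
In view of (3), this shows that $2^{nr}\mathbb E[g(T)\mid A]\to\frac12f(1/2)\int g$ in mean.

For $y>0$ and $\epsilon>0$, there are real functions $g_-\le\mathbf 1_{[-y,y]}\le g_+$ of the above type with $\int(g_+-g_-)<\epsilon$, for example Selberg's functions [16]. Hence $2^{nr}\Pr\{|T|\le y\mid A\}\to yf(1/2)$ in mean for each fixed $y>0$.

Finally, fix an integer $J\ge1$. By monotonicity in $y$, either supremum in the statement is at most $f(1/2)/J$ plus the largest error at $y=1/J,2/J,\dots,1$. Let $n\to\infty$ and then $J\to\infty$. ∎

### C. Calculation of the Bridge Factor

**Definition IV.2 (Weyl Sums of the Code).** For $h\in\mathbb Z$, let
$$c_h(n)\triangleq\frac1n\sum_{j=0}^{n-1}\cos(\pi hw_j).$$

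**Theorem IV.1 (Asymptotic Bridge Factor).** Let $r\le1/2$ be rational and $0\le k=o(n)$. With the convention $0^0=1$,

$$\rho(k;n)=2\,\mathbb E\Lambda(S)+o(1)=1+\frac8{\pi^2}\sum_{h\text{ odd}}\frac{c_h(n)^k}{h^2}+o(1).\tag{7}$$

*Proof.* Given $A$, the variable $S$ is independent of $T$, so Lemma IV.2 can be applied with $y=\Lambda(S)$. Both bounds in Lemma IV.1 then equal $2^{-nr}(f(1/2)\,\mathbb E\Lambda(S)+o(1))$. This gives the first equality.

By Theorem II.2, uniformly in $h$,
$$\mathbb E\cos(\pi hS)=\mathbb E\prod_{j\in A}\cos(\pi hw_j)=c_h(n)^k+O(k/n).$$
Substituting this into (4) gives the second equality. ∎

**Lemma IV.3 (Properties of the Weyl Sums).** For all $h$,

$$|c_{2^ph}(n)-c_h(n)|\le2q/n.\tag{8}$$

There is $\eta=\eta(r)\in(0,1)$ such that $c_h(n)\ge-1+\eta$ for all $h$ and all $n\ge q/\eta$.

*Proof.* Inequality (8) follows from $2^pw_j=w_{j+q}$. If $\cos x=-1$, then $\cos2^px=1$. By compactness, there is $\eta\in(0,1)$ with $\cos x+\cos2^px\ge-2+4\eta$ for all $x$. Averaging over $x=\pi hw_j$ and using (8) gives $2c_h(n)\ge-2+4\eta-2q/n$. ∎

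**Corollary IV.1 (Order of Magnitude).** For rational $r\le1/2$, we have $\rho(0;n)\to2$. For $k=o(n)$,
$$\eta\le\liminf\rho(k;n)\le\limsup\rho(k;n)\le2.$$

*Proof.* Combine (7) and Lemma IV.3 with $\sum_{h\text{ odd}}h^{-2}=\pi^2/8$. ∎

In particular, the error term in (7) is also a relative error.

**Remark (Soft and Hard Approximations).** In our notation, the Hard and Soft Approximations of [5] are $2^{\alpha-1}\binom nk\Pr\{|T|<1\}$ and $2^\alpha\binom nk\int_0^1\Pr\{|T|<y\}\,dy$. By Lemma IV.2, both are asymptotic to the right side of (1) when $k=o(n)$. Every criterion below for the exactness of (1) therefore applies to them too.

## V. Bridging HDS with Normal Numbers

### A. Discussion for Fixed $k$

**Theorem V.1 (Exactness and Normality).** Let $r=p/q\le1/2$, and consider the following statements.

- (a) The numbers $w_l=2^{(l+1)r}-2^{lr}$, $l\in[0:q)$, are all normal in base $2$.
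- (b) $\rho(k;n)\to1$ for every sequence $k=k(n)$ with $1\le k=o(n)$.
- (c) $\rho(k;n)\to1$ for some fixed even $k\ge2$.
- (d) The binary expansion of at least one of $w_0,\dots,w_{q-1}$ has positive entropy.

Then (a) ⇒ (b) ⇒ (c) ⇒ (d). If $p=1$, then (a), (b) and (c) are equivalent.

*Proof.* On $\mathbb R/\mathbb Z$, let $\nu_n^{l,\pm}$ be the empirical measure of the points $\pm2^{pi}w_l/2$, $i\in[0:n/q)$. Let $\nu_n$ be the average of these $2q$ measures. The $h$-th Fourier coefficient of $\nu_n$ is $c_h(n)$. Every weak limit point of $\nu_n^{l,\pm}$ or of $\nu_n$ is invariant under $x\mapsto2^px$.

*(a) ⇒ (b) ⇒ (c).* The numbers $w_l/2$ are normal too, so each $\nu_n^{l,\pm}$ tends to Lebesgue measure. Hence $|c_h(n)|^k\le|c_h(n)|\to0$ for each $h\ne0$, and (7) gives (b). Statement (c) is a special case of (b).

From now on, assume (c). Since $k$ is even, all terms of the series in (7) are nonnegative. Therefore

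$$c_h(n)\to0\quad\text{for every odd }h.\tag{9}$$

*(c) ⇒ (a) when $p=1$.* Every positive integer is an odd number times a power of $2$. By (8) and (9), $c_h(n)\to0$ for all $h\ne0$, so $\nu_n$ tends to Lebesgue measure.

We pass from the average to its components by the argument behind Pyatetskii-Shapiro's normality criterion [11, Ch. 4]. Let $\mu$ be a limit point of $\nu_n^{l,+}$. Since $\nu_n^{l,+}\le2q\,\nu_n$, the measure $\mu$ is absolutely continuous. For $h\ne0$, invariance and the Riemann–Lebesgue lemma give $\hat\mu(h)=\lim_{i\to\infty}\hat\mu(2^ih)=0$. Thus every limit point is Lebesgue measure. As $n/q$ runs through all positive integers, $w_l/2$ is normal, and so is $w_l$.

*(c) ⇒ (d).* Let $\nu$ be a limit point of $\nu_n$. By (9), it is also invariant under $x\mapsto x+1/2$. It has no atoms: a heaviest atom $x$ would have the same mass as $x+1/2$, and then $2^px$ would have at least twice that mass.

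Let $d_1,d_2,\dots$ be the binary digits of a point with law $\nu$. By translation invariance, $d_1$ is fair and independent of the sequence of later digits. By invariance under $x\mapsto2^px$, the same holds for each $d_{pi+1}$. So every dyadic interval of length $2^{-pL}$ has mass at most $2^{-L}$, and the interiors of at least $2^L$ of them have positive mass.

Each of these intervals contains a point $\pm2^{pi}w_l/2$. Its binary label, or the complement of that label, therefore occurs in the expansion of some $w_l/2$. Hence, for every $L$, the $q$ expansions together contain at least $2^{L-1}$ blocks of length $pL$. One of them has positive entropy, and doubling a number does not change its entropy. ∎

Statement (d) is itself far beyond the known lower bounds on the number of blocks of an algebraic number, which are barely superlinear [13], [17].

**Corollary V.1 (Half-Rate Codes).** Let $r=1/2$. Then $\sqrt2$ is normal in base $2$ if and only if, as $n\to\infty$ through even integers,

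$$\psi(n-2;n)\sim\binom n2\frac{2^{-n/2-1}}{2-\sqrt2}.$$

*Proof.* Here $w_0\equiv\sqrt2$ and $w_1\equiv-\sqrt2$ modulo $1$, and $f(1/2)=1/(2-\sqrt2)$ by [5, Sect. III]. Apply Theorem V.1. ∎

**Example.** At $r=1/2$ and for $i\ge1$,

$$w_{2i}/2\equiv2^{i-1}\sqrt2,\qquad w_{2i+1}/2\equiv-2^{i-1}\sqrt2\pmod1.\tag{10}$$

Since $\Lambda(s)=1-2\|s/2\|$, the first form of (7) gives

$$\rho(1;n)=2-\frac8n\sum_{i=0}^{n/2-1}\|2^i\sqrt2\|+o(1).$$

For $n=20$, the length at which (1) is tested in [5], the main term $2\,\mathbb E\Lambda(S)$ at $k=1$ is about $0.93$. It depends essentially on the first ten binary digits of $\sqrt2$.

### B. Discussion for Growing $k$

**Theorem V.2 (Decay of the Factor $2$).** Let $1\le k=o(n)$.

1. If $r\le1/2$ is rational and $k\ge n/(\log n)^a$ for a fixed $a<3/2$, then $\rho(k;n)\to1$.
2. If $r=1/2$, then $\rho(k;n)\to2$ if and only if $\frac knD_2(\sqrt2;n/2)\to0$.
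3. If $r=1/2$ and $k\to\infty$, then $\rho(k;n)\to1$ if and only if $\frac knD_2(h\sqrt2;n/2)\to\infty$ for every odd $h$.

*Proof.* Write $c_h=c_h(n)$ and $c_h^+=\max(c_h,0)$. We first express both limits in terms of $k(1-c_h)$.

Suppose $k\to\infty$. By Lemma IV.3, $c_h^k=(c_h^+)^k+o(1)$ uniformly in $h$. We always have $(c_h^+)^k\le e^{-k(1-c_h)}$, and $(c_h^+)^k\ge e^{-2k(1-c_h)}$ when $c_h\ge1/2$. Hence (7) gives

$$\rho(k;n)\to1\iff k(1-c_h)\to\infty\text{ for every odd }h.\tag{11}$$

For any sequence $1\le k=o(n)$, we claim that

$$\rho(k;n)\to2\iff k(1-c_1)\to0.\tag{12}$$

If $\rho\to2$, then $c_1^k\to1$. By Lemma IV.3, $c_1>0$ eventually, so $k(1-c_1)\le-\ln c_1^k\to0$. The converse follows from $1-c_h^k\le k(1-c_h)\le h^2k(1-c_1)$.

It remains to estimate
$$n(1-c_h)=2\sum_{j=0}^{n-1}\sin^2(\pi hw_j/2).$$

For part 1, put $b=2^p$ and $x=hw_0/2$, and keep the terms with $j=qi$. If the base-$b$ digits $d_{i+1}$ and $d_{i+2}$ of $x$ differ, then $\|b^ix\|\ge b^{-2}$. Thus $n(1-c_h)\ge b^{-4}D_b(x;n/q)$. Theorem II.3 and (11) give part 1.

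For parts 2 and 3, let $x$ be irrational with binary digits $d_i$. If $d_{i+1}\ne d_{i+2}$, then $\|2^ix\|\ge1/4$. If $d_{i+1}=\dots=d_{i+l}\ne d_{i+l+1}$, then $\|2^ix\|\le2^{-l}$. Charging each $i$ to the next digit change gives

$$\tfrac12D_2(x;M)\le\sum_{i=0}^{M-1}\sin^2(\pi2^ix)\le\tfrac{\pi^2}3\big(D_2(x;M)+1\big).$$

By (10), at $r=1/2$ it follows that
$$2D_2(h\sqrt2;n/2)-O(1)\le n(1-c_h)\le14D_2(h\sqrt2;n/2)+O(1).$$
Multiply by $k/n=o(1)$ and apply (12) and (11). ∎

**Remark (The Distance $n-1$).** Take $k=1$ in part 2. To rule out that the whole factor $2$ survives at $d=n-1$, one must show that the digit changes of $\sqrt2$ have positive upper density. To our knowledge, this is open.

### C. Removing the Arithmetic Factor

The dependence on digits enters through the position of the coset boundaries, which the designer is free to choose.

**Theorem V.3 (Quarter-Shifted Encoder).** Let $r\le1/2$ be rational, and replace $m(x^n)$ by $\lceil\ell(x^n)-1/4\rceil$, which still lies in $[0:2^{nr})$. For every $0\le k=o(n)$, the HDS of the resulting code satisfies

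$$\psi(n-k;n)\sim\binom nk2^{-nr-1}f(1/2).$$

*Proof.* The proof of Lemma IV.1 applies with $\Lambda(S-1/2)$ in place of $\Lambda(S)$. As in Theorem IV.1, the bridge factor is then $2\,\mathbb E\Lambda(S-1/2)+o(1)$. The variable $S$ is symmetric, $\Lambda$ is even, and $\Lambda(s)+\Lambda(s+1)=1$. Hence
$$2\,\mathbb E\Lambda(S-1/2)=\mathbb E[\Lambda(S-1/2)+\Lambda(S+1/2)]=1.\qquad∎$$

### D. Summary for Half-Rate Codes

**Table I.** The bridge factor at $r=1/2$, for $k=o(n)$.

| Range of $k$ | Limit of $\rho(k;n)$ | Holds | cf. |
|---|---|---|---|
| $k=0$ | $2$ | always | Corollary IV.1 |
| fixed $k\ge1$ | $2$ | iff the digit changes of $\sqrt2$ have density $0$ | Theorem V.2 |
| fixed even $k\ge2$ | $1$ | iff $\sqrt2$ is normal in base $2$ | Theorem V.1 |
| $k\ge n/(\log n)^a$, $a<3/2$ | $1$ | always | Theorem V.2 |
| any $k$, shifted encoder | $1$ | always | Theorem V.3 |

## VI. Conclusion

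For rational $r\le1/2$ and $d=n-o(n)$, the HDS is asymptotically determined by the central value of the CCS together with the Weyl sums of the encoder's weights. At rate $1/2$, the single sequence $\psi(n-2;n)$ decides whether $\sqrt2$ is normal in base $2$.

We have not treated rational rates in $(1/2,1)$, where we know no proof that the CCS is continuous at $1/2$. We have also not estimated the error term in (7). A quantitative version would relate the accuracy of (1) at finite length to the discrepancy of the sequence $(2^i\sqrt2)$.

## Appendix: Proof of Theorem III.1 for $r=1/q$

We encode a frequency by the errors made in rounding a geometric progression, as in the Erdős–Kahane argument [7]. Bounds in terms of the number of such errors are central to [9]. A related $L^2$ theorem of Jiang and Xi, for two digit expansions combined with an algebraic slope, is described in [9, Sect. 1.4]. In our case $\kappa$ may be taken very small, and Liouville's inequality is the only arithmetic needed.

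Let $\beta=2^{1/q}$ with $q\ge2$, and put $C=2q+1$. Let $N=2^B>6q$ be a power of $2$, to be fixed at the end, and take $\kappa=1/(BN^2)$.

### A. Reduction to a Sum over Words

The function $G(t)\triangleq\prod_{i=0}^{B-1}\Phi(2^it)$ has period $1$ and is at most $1$. Since $0\le\Phi(t)-|\cos\pi t|\le\kappa$, for $t\notin\mathbb Z$ we have

$$G(t)\le\prod_{i=0}^{B-1}|\cos\pi2^it|+B\kappa=\frac{|\sin\pi Nt|}{N|\sin\pi t|}+\frac1{N^2}.\tag{13}$$

In $F(N^Mt)$, keep only the factors $\Phi(t\beta^j)$ with $j\ge0$ and $j\equiv0,1\pmod q$. This gives

$$\int_{1/4}^\infty F(t)\,dt\le\sum_{M\ge1}I_M,\qquad I_M\triangleq N^M\int_{1/(4N)}^{1/4}\prod_{i=0}^{M-1}G(N^it)G(N^i\beta t)\,dt.$$

It suffices to prove $I_M\le2N^2M^{-2}$ for $M\ge2$.

Let $\theta=N/(2N-2)\in(0.5,0.6)$. For $t\in[0,1/4]$ and $i\ge0$, define

$$a_i=\lfloor N^it+\theta\rfloor,\qquad\delta_i=N^it-a_i,\qquad e_i=a_{i+1}-Na_i.$$

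Define $a_i',\delta_i',e_i'$ in the same way from $\beta t$. Then $a_0=a_0'=0$, and

$$|\delta_i|\le0.6,\qquad N\delta_i=e_i+\delta_{i+1},\qquad|a_i'-\beta a_i|<3/2.\tag{14}$$

The first two relations also hold for the primed sequences. Since $N\theta=\theta+N/2$, we have $a_i=\lfloor(a_{i+1}+N/2)/N\rfloor$, and likewise for $a_i'$. In particular, $e_i,e_i'\in[-N/2:N/2)$.

**Definition A.1 (Letters, Words and Weights).** The *word* of $t$ is $\sigma=(\sigma_0,\dots,\sigma_{M-1})$, with *letters* $\sigma_i=(e_i,e_i')$. A letter with $v\in\{0,1,2\}$ nonzero entries has *weight* $(10/N)^v$. The weight $\omega(\sigma)$ of a word is the product of the weights of its letters. Let $\mathcal W$ be the set of words of all $t\in[0,1/4]$. Let $\mathcal W^*$ consist of those whose first two letters are not both zero.

The pair $(a_i,a_i')$ and the first $i$ letters determine each other.

**Lemma A.1 (From the Integral to Words).** For $M\ge2$, we have $I_M\le N^2\sum_{\sigma\in\mathcal W^*}\omega(\sigma)$.

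*Proof.* Suppose $e_i\ne0$. We have $|\sin\pi x|\ge1.5|x|$ for $|x|\le0.6$, so (14) gives $N|\sin\pi\delta_i|\ge0.6|e_i|$. It also gives
$$|\sin\pi N\delta_i|=|\sin\pi\delta_{i+1}|\le5.1\max(1,|e_{i+1}|)/N.$$
By (13),

$$G(N^it)=G(\delta_i)\le\frac{10}N\cdot\frac{\max(1,|e_{i+1}|)}{|e_i|}.$$

Over a maximal run of nonzero $e_i$ in $[0:M)$, the second factors telescope. Their product is at most $1$, or at most $N$ if the run ends at $M-1$. Use $G\le1$ when $e_i=0$, and treat $\beta t$ in the same way. The integrand of $I_M$ is then at most $N^2\omega(\sigma)$.

A word determines $a_M$, so it arises from a set of $t$ of measure at most $N^{-M}$. If $t\ge1/(4N)$, then $a_2\ne0$, so the word lies in $\mathcal W^*$. ∎

### B. Continuations of a Word

**Lemma A.2 (Weight of the Next Letter).** Fix the first $i<M$ letters. The nonzero letters that can follow them in $\mathcal W$ have total weight at most $360/N$.

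*Proof.* The pair $(a_i,a_i')$ is fixed. By the last inequality of (14) at index $i+1$, each of $e_i,e_i'$ leaves at most three values for the other. So at most $3N$ possible letters have two nonzero entries, and at most $6$ have exactly one. Their total weight is at most $3N(10/N)^2+6(10/N)=360/N$. ∎

**Lemma A.3 (Rigidity).** Let $L\ge1$, $j\ge0$ and $j+CL\le M$. If two words of $\mathcal W$ agree on $[0:j)$ and both vanish on $[j+2L:j+CL)$, then they agree on $[0:j+2L)$.

*Proof.* Let $(u,u')$ be the difference of their pairs $(a_{j+2L},a'_{j+2L})$. The pairs at index $j$ coincide, so $|u|,|u'|\le N^{2L}$. The difference of the pairs at index $j+CL$ is $N^{(C-2)L}(u,u')$. Hence (14) gives $|u'-\beta u|<3N^{-(2q-1)L}$, and

$$|u'^q-2u^q|\le q(\beta N^{2L})^{q-1}|u'-\beta u|\le6qN^{-L}<1.$$

Thus $u'^q=2u^q$, which forces $u=u'=0$. ∎

Let $\sigma\in\mathcal W^*$ have $s$ nonzero letters. Compare it with the zero word, which belongs to $t=0$, using Lemma A.3 with $j=0$. It follows that $\sigma$ has a nonzero letter in $[2C^i:C^{i+1})$ for every $i\ge0$ with $C^{i+1}\le M$. It also has one in $[0:2)$. Therefore

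$$s\ge\max(1,\log_CM).\tag{15}$$

### C. The Tree of a Word

**Definition A.2 (Busy Intervals and Tree).** A dyadic interval $[j:j+L)$ with $0\le j<M$ is *busy* for $\sigma$ if $j+CL>M$, or if $\sigma$ has a nonzero letter in its *window* $[j+2L:j+CL)$. Let $2^H$ be the least power of $2$ that is at least $M$. The *tree* of $\sigma$ is obtained from $[0:2^H)$ by repeatedly bisecting every busy interval of length greater than $1$, and discarding halves that do not meet $[0:M)$.

The leaves partition $[0:M)$, and a leaf of length greater than $1$ is not busy.

**Lemma A.4 (Size of the Tree).** There is an integer $K$, depending only on $q$, such that the tree of every $\sigma\in\mathcal W^*$ with $s$ nonzero letters has at most $Ks$ nodes.

*Proof.* Let $P$ be the least power of $2$ with $P\ge2C$. Call a node $[j:j+L)$ *late* if $j+CPL>M$. There are at most $CP$ late nodes of each length, hence at most $CP(H+1)$ in all.

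Let $y_1<\dots<y_s$ be the positions of the nonzero letters. Call $[y_i:y_{i+1})$ a *gap*, and let $g_i$ be its length.

Consider a busy node $[j:j+L)$ that is not late. Its window contains a nonzero letter at some $y$ with $j\le y<j+CL$. Since $PL\le M$, the node has an ancestor $[j':j'+PL)$. This ancestor is busy and satisfies $j'+CPL\le M$. Its window therefore contains a nonzero letter at some $y'$ with
$$j+2CL\le j+PL<j'+2PL\le y'<j+CPL.$$
So the translate $[j+CL:j+CL+L)$ lies in $[y:y')$, and it is covered by gaps of length less than $CPL$.

For fixed $L$, these translates are disjoint. The number of busy nodes of length $L$ that are not late is thus at most $\sum_{i:\,g_i<CPL}g_i/L$. When we sum over the powers of two $L$, each gap contributes at most $2CP$.

Hence there are at most $CP(2s+H+1)$ busy nodes. Every node other than the root is a child of a busy node. By (15), $s\ge1$ and $H\le1+s\log_2C$, and the claim follows. ∎

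### D. Summation

Let $\tilde\omega$ be the weight obtained by multiplying the weight of each nonzero letter by $N/360$. A word with $s$ nonzero letters then has $\omega(\sigma)=(360/N)^s\tilde\omega(\sigma)$. By Lemma A.2, each possible next letter has $\tilde\omega$-weight at most $1$, and all possible next letters together have $\tilde\omega$-weight at most $2$.

Fix a tree with at most $Ks$ nodes. We sum $\tilde\omega$ over the words having this tree, taking the leaves from left to right.

- On a leaf of length greater than $1$, all these words vanish in the window. By Lemma A.3, the earlier letters determine the letters on the leaf. The leaf contributes a factor of at most $1$.
- A leaf of length $1$ contributes a factor of at most $2$.

The sum is therefore at most $2^{Ks}$.

A tree is determined by the depth-first list of flags saying which nodes are bisected. These lists form a prefix-free set, so at most $2^{Ks}$ trees have at most $Ks$ nodes. By Lemma A.4 and (15),

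$$\sum_{\sigma\in\mathcal W^*}\omega(\sigma)\le\sum_{s\ge\log_CM}\Big(\frac{360\cdot4^K}N\Big)^s.$$

Since $K$ does not depend on $N$, we may fix $N$ so large that $360\cdot4^K/N\le C^{-2}$. The last sum is then at most $2M^{-2}$. Lemma A.1 gives $I_M\le2N^2M^{-2}$, so $F$ is integrable. ∎
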